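\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Quadrature Resonance in Meshfree Approximation\\ for Periodic Stochastic Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The meshfree gradient projection method of Sun and Bao solves the adjoint equation of a stochastic control problem by Gauss--Hermite quadrature and moving least squares (MLS). Its analysis assumes nonnegative shape functions, and we ask which quadrature rules make this assumption unnecessary. We consider smooth periodic problems with nondegenerate diffusion, smooth local approximations of degree $l\ge1$ on quasi-uniform nodes, and fill distances $\Delta t\lesssim h\ll\sqrt{\Delta t}$. Let $\rho=\sqrt{\Delta t}/h$. A sequence of positive symmetric rules with unit covariance and bounded exponential moment gives the $L^2$ error $O(\Delta t+h^{l+1}/\Delta t)$ for all such problems and approximations if and only if its characteristic functions tend to zero at frequencies of order $\rho$. The Gauss--Hermite rule with $L$ points per axis meets this condition when $L\gg\rho^2$, and also when $\rho^\alpha\le L\ll\rho$ for some $\alpha>0$. When $\rho\lesssim L\lesssim\rho^2$, and when $L$ is bounded, there are quasi-uniform nodes on which the MLS scheme diverges exponentially along a subsequence. A two-scale rule, whose size does not grow under refinement, restores convergence.
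\end{abstract}

\textbf{keywords:} stochastic optimal control, backward stochastic differential equations, moving least squares, Gauss--Hermite quadrature, stability

\section{Introduction}

Gradient methods for stochastic optimal control solve a backward stochastic differential equation (BSDE) at each iteration \cite{gong}. A standard solver replaces the Brownian increment by a Gauss--Hermite rule and reconstructs the solution from nodal values at every time step \cite{zcp}. Sun and Bao \cite{sunbao} proposed meshfree reconstructions, among them moving least squares (MLS), and derived the error bound $O(\Delta t+h^2/\Delta t)$, where $h$ is the fill distance.

Their analysis assumes nonnegative shape functions. This is impossible if quadratics are reproduced, and it fails in general for linear MLS on irregular nodes. Under this assumption the quadrature rule has almost no influence: two points per axis give the same order as any larger number. In this work we drop the assumption and ask \emph{for which quadrature rules the meshfree scheme converges on all quasi-uniform nodes}.

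Earlier stability results for such schemes rest on properties of the reconstruction. Monotone interpolation is treated in \cite{dj}, and Warin \cite{warin} handles high order interpolation as a perturbation of a monotone scheme. Lagrange interpolation on uniform grids is stable for constant coefficients \cite{bf}. On nonuniform grids in one dimension, Takemura \cite{takemura} obtains high order estimates for an interpolant that is an orthogonal projection in a Sobolev seminorm. For transport equations on scattered nodes, Hangelbroek, Rieger and Wright \cite{hrw} construct reconstructions with Lebesgue constant $1+O(\Delta t)$, using stencils of radius of order $h/\Delta t$; they point out that their theory does not cover MLS. Our reconstructions have stencils of bounded size and need no contraction property.

We work with smooth periodic coefficients, nondegenerate diffusion, smooth shape functions and $\Delta t\lesssim h\ll\sqrt{\Delta t}$. For positive symmetric rules with unit covariance and bounded exponential moment, we show that convergence for all local polynomial reproductions is equivalent to one condition: the characteristic function of the rule tends to zero at frequencies of order $\sqrt{\Delta t}/h$. For Gauss--Hermite rules the outcome is not monotone in the number $L$ of points per axis. With $N$ time steps and the choice $h\asymp\Delta t$ of \cite{sunbao}, the MLS scheme behaves as follows.
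\begin{center}
\begin{tabular}{ll}
\hline
$L$ bounded & exponential divergence on some quasi-uniform nodes\\
$N^\alpha\le L\ll\sqrt N$, $\alpha>0$ & first order convergence on all quasi-uniform nodes\\
$\sqrt N\lesssim L\lesssim N$ & exponential divergence on some quasi-uniform nodes\\
$L\gg N$ & first order convergence on all quasi-uniform nodes\\
\hline
\end{tabular}
\end{center}
The reason is that the central Hermite zeros lie within $O(1/L)$ of a lattice with spacing about $\pi/\sqrt L$. The rule resonates at frequencies between $\sqrt L$ and $L$, and at higher frequencies the deviation from the lattice removes the resonance.

The use of dissipation at the mesh scale to obtain stability goes back to Kreiss \cite{kreiss}, and it underlies hyperviscosity for meshfree methods \cite{fl}. Our energy is modelled on the weighted Sobolev norm in \cite{takemura}. The main new steps are a variable coefficient form of Cram\'er's inequality for characteristic functions, an estimate for exponential sums over Hermite zeros, and the construction of a growing MLS mode.

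Section \ref{sec:problem} states the control problem and Section \ref{sec:alg} describes the algorithm. Section \ref{sec:error} proves the error estimate, and Section \ref{sec:GH} applies it to Gauss--Hermite rules. Section \ref{sec:div} contains the divergence results.

\section{The control problem and its gradient}\label{sec:problem}

Let $\mathbf C\subset\R^{d_1}$ be compact and convex, and let $\cU$ be the set of deterministic controls $u\in L^2(0,T;\R^{d_1})$ with values in $\mathbf C$. On $\T^d=\R^d/\Z^d$ we consider
\[
dx_t=b(x_t,u_t)\,dt+\sigma(x_t,u_t)\,dW_t,\qquad
J(u)=\E\Big[\int_0^T\mathsf c(x_t,u_t)\,dt+\mathsf c_T(x_T)\Big].
\]
Throughout, $b,\sigma,\mathsf c,\mathsf c_T$ are smooth and the $d\times d$ matrix $\sigma$ is invertible everywhere. The adjoint equation is
\[
-dp_t=f(x_t,p_t,q_t,u_t)\,dt-q_t\,dW_t,\qquad p_T=g(x_T),
\]
where $g=\nabla\mathsf c_T$ and $f=\nabla_x(p\cdot b+q:\sigma+\mathsf c)$. With $\psi=\nabla_u(p\cdot b+q:\sigma+\mathsf c)$, the gradient of the cost is $J'(u)|_t=\E[\psi(x_t,p_t,q_t,u_t)]$; see \cite{gong,sunbao}.

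We write $\tau=\Delta t=T/N$ and $t_n=n\tau$. Let $\cU_N\subset\cU$ consist of the controls with a constant value $u_n$ on each $[t_n,t_{n+1})$. For $u\in\cU_N$ we have $p_t=\bar p(t,x_t)$ and $q_t=\bar q(t,x_t)$, where $\bar q=(\nabla\bar p)\sigma$ and
\begin{equation}\label{pde}
\partial_t\bar p+b\cdot\nabla\bar p+\tfrac12\sigma\sigma^\top:\nabla^2\bar p+f(x,\bar p,\bar q,u)=0,\qquad \bar p(T)=g .
\end{equation}
This is a linear uniformly parabolic system. Energy estimates bound all spatial derivatives of $\bar p$, and the equation then bounds its time derivatives within each time step. These bounds do not depend on $N$ or $u$.

\section{Numerical algorithm}\label{sec:alg}

\subsection{Meshfree approximation}

We choose a length $h=h_N$ such that, for some $c_0>0$,
\begin{equation}\label{regime}
h\ge c_0\tau,\qquad \rho:=\sqrt\tau/h\to\infty\quad(N\to\infty).
\end{equation}
This is assumed in all that follows. Fix a degree $l\ge1$ and put $s=\lfloor d/2\rfloor+2$. For each $N$ let $X=\{x_j\}\subset\T^d$ be a finite set, and let $I_hv=\sum_jv(x_j)\Phi_j$.

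\begin{definition}
The approximations $I_h$ are admissible if, with $\kappa$ independent of $N$,
\begin{enumerate}
\item $|x_i-x_j|\ge h/\kappa$ for $i\ne j$;
\item $\Phi_j\in C^{s+1}$ vanishes outside $B(x_j,\kappa h)$, and $|\partial^\alpha\Phi_j|\le\kappa h^{-|\alpha|}$ for $|\alpha|\le s+1$;
\item the periodic extension of $I_h$ to $\R^d$ reproduces polynomials of degree at most $l$.
\end{enumerate}
\end{definition}

The nodes are then quasi-uniform, with fill distance comparable to $h$. The main example is MLS. A \emph{weight} is a radial function $\Psi\in C^{s+1}(\R^d)$ that is positive for $|x|<1$ and zero elsewhere. The MLS approximation with radius $r$ is $I_hv(x)=P_x(x)$, where $P_x$ minimizes
\[
\sum_j\Psi\big((x-x_j)/r\big)\,|v(x_j)-P(x_j)|^2
\]
over polynomials $P$ of degree at most $l$. It is admissible on quasi-uniform nodes of fill distance comparable to $h$ if $r$ is a sufficiently large fixed multiple of the fill distance \cite{wendland,mirzaei}.

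\subsection{Approximation of conditional expectations}

We identify a positive quadrature rule with a random vector $\xi\in\R^d$ that takes finitely many values. A \emph{rule} may depend on $N$, and it is required to satisfy
\begin{equation}\label{rule}
\xi\overset{\rm law}{=}-\xi,\qquad \E[\xi\xi^\top]=\mathrm{Id},\qquad \E e^{|\xi|}\le C_0,
\end{equation}
with $C_0$ independent of $N$. Let $\varphi(\omega)=\E e^{\ii\omega\cdot\xi}$.

\begin{definition}
Let $0<\varepsilon<1$. A rule is $\varepsilon$-nonresonant if
\begin{equation}\label{NR}
|\varphi(\omega)|\le\varepsilon\qquad\text{whenever}\qquad\varepsilon\rho\le|\omega|\le\rho/\varepsilon .
\end{equation}
\end{definition}

\subsection{The fully discrete scheme}

Given $u\in\cU_N$, set $p_N=g|_X$. For $n=N-1,\dots,0$ and $x\in X$, let $x^+=x+\tau b(x,u_n)+\sqrt\tau\sigma(x,u_n)\xi$ and solve
\begin{equation}\label{scheme}
\begin{aligned}
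q_n(x)&=\tau^{-1/2}\,\E\big[I_hp_{n+1}(x^+)\,\xi^\top\big],\\
p_n(x)&=\E\big[I_hp_{n+1}(x^+)\big]+\tau f\big(x,p_n(x),q_n(x),u_n\big).
\end{aligned}
\end{equation}
The second equation is uniquely solvable for small $\tau$. With a tensor Gauss--Hermite rule, \eqref{scheme} is the scheme of \cite{sunbao}.

Let $\psi_n(x)=\psi(x,p_n(x),q_n(x),u_n)$ on $X$, and let $\tilde x_n$ be the Euler--Maruyama approximation of $x_{t_n}$. The approximate gradient and the gradient projection iteration are
\begin{equation}\label{iter}
J_N'(u)|_{[t_n,t_{n+1})}=\E[I_h\psi_n(\tilde x_n)],\qquad
u^{i+1}=P_{\cU_N}\big(u^i-\vartheta J'_N(u^i)\big).
\end{equation}
In practice the expectation in \eqref{iter} is sampled. We do not include that sampling error.

\section{Error analysis for nonresonant rules}\label{sec:error}

We first bound the energy that $I_h$ can create in one step. We then show that a nonresonant rule dissipates more than this, and we deduce the error estimate.

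Let $\|\cdot\|$ be the norm of $L^2(\T^d)$, and put $|v|_j=\|\nabla^jv\|$ and $\|v\|_X^2=h^d\sum_j|v(x_j)|^2$. Frequencies are denoted by $k\in2\pi\Z^d$. Note that $|v|_i\le|v|_j$ for $1\le i\le j$. Constants $C$ may depend on the problem and on $l,\kappa,c_0,C_0$, but not on $N$, the control or the rule. We always take $N$ large.

A statement holds \emph{for nonresonant rules} if there are $\varepsilon>0$ and $N_0$ such that it holds whenever $N\ge N_0$ and \eqref{NR} is satisfied. Here $\varepsilon$ and $N_0$ may depend on the parameters of the statement, but not on the control or the rule.

\subsection{Estimates for the meshfree approximation}

Define
\[
\cY(v)^2=h^2|v|_2^2+h^{2s-2}|v|_s^2 .
\]

\begin{lemma}\label{lem:I}
Admissible approximations satisfy $\|I_hv-v\|_\infty\le Ch^{l+1}\|v\|_{C^{l+1}}$ and
\begin{gather}
h^j|I_hv|_j\le C\|v\|_X\quad(0\le j\le s+1),\qquad
\|v\|_X+h^{d/2}\|v\|_\infty\le C(\|v\|+h^s|v|_s),\label{samp}\\
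h^{-1}\|I_hv-v\|+|I_hv-v|_1+h^s|I_hv|_{s+1}\le C\cY(v).\label{BH}
\end{gather}
\end{lemma}

\begin{proof}
Each ball of radius $O(h)$ contains a bounded number of nodes. The first assertion therefore follows from Taylor's formula, and \eqref{samp} follows from the bounds on $\Phi_j$ and the scaled Sobolev inequality on such balls.

For \eqref{BH}, partition $\T^d$ into cubes $B$ of side comparable to $h$. Let $B^*$ be a concentric ball of radius $Ch$ that contains the $\kappa h$-neighbourhood of $B$. The Bramble--Hilbert lemma and the Sobolev inequality give an affine function $P$ with
\[
\|v-P\|_{L^2(B^*)}+h\|\nabla(v-P)\|_{L^2(B^*)}+h^{d/2}\|v-P\|_{L^\infty(B^*)}
\le C\sum_{j\in\{2,s\}}h^j\|\nabla^jv\|_{L^2(B^*)}.
\]
On $B$ we have $I_hv-v=I_h(v-P)-(v-P)$ and $\nabla^{s+1}I_hv=\nabla^{s+1}I_h(v-P)$. Apply the bounds on $\Phi_j$, square, and sum over $B$.
\end{proof}

\subsection{Dissipation of the quadrature step}

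Fix a control value and omit it from the notation. We temporarily move very distant quadrature points to the origin, setting $\tilde\xi=\xi1_{\{|\xi|\le\tau^{-1/8}\}}$, and define
\begin{gather*}
F_\xi(x)=x+\tau b(x)+\sqrt\tau\sigma(x)\tilde\xi,\\
QV=\E[V\circ F_\xi],\qquad \cD(V)=\E\|V\circ F_\xi-QV\|^2 .
\end{gather*}
Since $|\nabla F_\xi-\mathrm{Id}|\le C\sqrt\tau(1+|\tilde\xi|)\le\frac12$, each $F_\xi$ is a diffeomorphism. The chain rule gives $|V\circ F_\xi|_j\le C|V|_j$ for $0\le j\le s+1$.

\begin{lemma}\label{lem:Q}
For every rule,
\begin{gather}
\big|\,\|QV\|^2+\cD(V)-\|V\|^2\big|\le C\tau\|V\|^2,\label{Q0}\\
|QU|_1^2+\tfrac12\cD(\nabla U)\le(1+C\tau)|U|_1^2,\qquad
|QU|_2\le\|Q\nabla^2U\|+C\sqrt\tau\,|U|_2.\label{Q1}
\end{gather}
If $\zeta$ is a Schwartz function and $G_a$ is convolution with $\zeta_a=a^{-d}\zeta(\cdot/a)$, then for all $a>0$
\begin{equation}\label{comm}
\cD(G_aV)\le C_\zeta\big(\cD(V)+\tau\|V\|^2\big).
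\end{equation}
\end{lemma}

\begin{proof}
We have $\|QV\|^2+\cD(V)=\E\|V\circ F_\xi\|^2$. The Jacobian of $F_\xi^{-1}$ is $1-\sqrt\tau\dv(\sigma\tilde\xi)+O(\tau(1+|\xi|^2))$, and $\E\tilde\xi=0$. This proves \eqref{Q0}. Using $\E\tilde\xi=0$ again, we find for scalar $U$ that
\[
\nabla QU=(\mathrm{Id}+\tau\nabla b)^\top Q\nabla U
+\sqrt\tau\,\E\big[(\nabla(\sigma\tilde\xi))^\top\big((\nabla U)\circ F_\xi-Q\nabla U\big)\big].
\]
Hence $|QU|_1\le(1+C\tau)\|Q\nabla U\|+C\sqrt{\tau\cD(\nabla U)}$. Young's inequality and \eqref{Q0} give the first part of \eqref{Q1}. The second part is the chain rule.

For \eqref{comm}, lift $F=F_\xi$ to $\R^d$. The function $(G_aV)\circ F-G_a(V\circ F)$ is the integral of $V(F(y))$ against the kernel
\[
\zeta_a(F(x)-F(y))\det\nabla F(y)-\zeta_a(x-y).
\]
By the mean value theorem this kernel is at most $C_\zeta\sqrt\tau(1+|\xi|)a^{-d}(1+|x-y|/a)^{-d-1}$ in modulus. The function therefore has norm at most $C_\zeta\sqrt\tau(1+|\xi|)\|V\|$. Since the mean minimizes the mean square deviation,
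\[
\cD(G_aV)\le\E\|(G_aV)\circ F_\xi-G_aQV\|^2\le C_\zeta\big(\tau\|V\|^2+\cD(V)\big).\qedhere
\]
\end{proof}

The next lemma transfers \eqref{NR} to variable coefficients.

\begin{lemma}\label{lem:band}
Let $R\ge1$ and $\eta>0$. For nonresonant rules, $\|QW\|\le\eta\|W\|$ for every $W$ whose frequencies satisfy $1/R\le h|k|\le R$.
\end{lemma}

\begin{proof}
Let $0<\beta<1\le A$. Partition $\T^d$ into equal cubes $B$ with centres $x_B$ and side $\ell\in[\beta\sqrt\tau/2,\beta\sqrt\tau]$. On $B$ put $F^0_\xi(x)=x+\tau b(x_B)+\sqrt\tau\sigma(x_B)\tilde\xi$. Then
\[
|F_\xi-F_\xi^0|\le\min\{\ell,\ C\beta\tau(1+|\xi|)\}.
\]
For $0\le t\le1$, the map $(1-t)F_\xi+tF^0_\xi$ is injective on each cube, with Jacobian at least $2^{-d}$. All preimages of a point $y$ lie within $2\ell$ of $F_\xi^{-1}(y)$, so their number is bounded. Integration in $t$ and the condition $h\ge c_0\tau$ give
\[
\E\|W\circ F_\xi-W\circ F_\xi^0\|\le C\beta\tau|W|_1\le C\beta R\|W\|.
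\]
Also, the event $|\xi|>A$ contributes at most $Ce^{-A}\|W\|$ to $\|QW\|$.

It remains to estimate $Q^0W=\E[1_{\{|\xi|\le A\}}W\circ F^0_\xi]$. On $B$, this operator agrees with a Fourier multiplier $m_B$ on $\R^d$ such that
\[
|m_B(k)|\le\min\big\{1,\ |\varphi(\sqrt\tau\sigma(x_B)^\top k)|+Ce^{-A}\big\}.
\]
Condition \eqref{NR} applies when $C\varepsilon\le h|k|\le1/(C\varepsilon)$. Using $|m_B|\le1$ elsewhere, we obtain
\[
h|k|\,|m_B(k)|\le C(\varepsilon+e^{-A})(1+h^2|k|^2)\qquad(k\in\R^d).
\]
Write $W=h\dv Z$ with $Z=h^{-1}\nabla\Delta^{-1}W$, so that $\sum_{j\le2}h^j|Z|_j\le3R\|W\|$. Let $\chi_B$ be a cutoff at scale $CA\sqrt\tau$ that equals one near all points used by $Q^0$ on $B$. Plancherel's theorem, applied to $\chi_BZ$, and the inequality $h\le\sqrt\tau$ yield
\[
\|Q^0W\|_{L^2(B)}\le C(\varepsilon+e^{-A})\sum_{j\le2}h^j\|\nabla^jZ\|_{L^2(\operatorname{supp}\chi_B)}.
\]
The supports overlap at most $C(A/\beta)^d$ times. Therefore
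\[
\|QW\|\le CR\big(\beta+(A/\beta)^{d/2}(\varepsilon+e^{-A})\big)\|W\|.
\]
Choose first $\beta$, then $A$, and then $\varepsilon$.
\end{proof}

Condition \eqref{NR} says nothing directly about lower frequencies. For constant coefficients they are controlled by the inequality $1-|\varphi(n\omega)|^2\le n^2(1-|\varphi(\omega)|^2)$, as in Cram\'er's lemma \cite[Chapter I]{petrov}. For variable coefficients we raise the frequency of a function $V$ by passing to $e^{\ii\lambda V}$.

\begin{lemma}\label{lem:cramer}
There is a constant $C_1$ with the following property. Let $A\ge1$ and $a=Ah$. For nonresonant rules, every smooth real function $V$ satisfies
\[
a^2|V|_1^2\le C_1\big(\cD(V)+a^2\cD(\nabla V)+a^4|V|_2^2\big).
\]
\end{lemma}

\begin{proof}
In this proof, constants do not depend on $A$. Take a real, smooth, radial function $\chi\not\equiv0$ supported in $1\le|z|\le2$, and let $\chi_1(z)=-\ii z\chi(z)/|z|^2$. For $\lambda>0$ define
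\begin{gather*}
W_\lambda=\chi(\lambda a\nabla V)e^{\ii\lambda V},\qquad
Z_\lambda=\chi_1(\lambda a\nabla V)e^{\ii\lambda V},\\
e_\lambda=\lambda a^2\big\|1_{\{1\le\lambda a|\nabla V|\le2\}}\nabla^2V\big\|.
\end{gather*}
Then $\|Z_\lambda\|\le\|W_\lambda\|$, and differentiation gives
\[
\|W_\lambda-a\dv Z_\lambda\|\le Ce_\lambda,\qquad a|W_\lambda|_1\le2\|W_\lambda\|+Ce_\lambda .
\]
By the first inequality, the part of $W_\lambda$ with $h|k|<1/R$ has norm at most $(A/R)\|W_\lambda\|+Ce_\lambda$. By the second, the part with $h|k|>R$ has norm at most $(2/R)\|W_\lambda\|+Ce_\lambda$. Take $R=8(A+2)$. We use $\|Q\|\le2$ on these two parts and Lemma \ref{lem:band} with $\eta=\frac14$ on the rest. This gives $\|QW_\lambda\|\le\frac12\|W_\lambda\|+Ce_\lambda$, and so by \eqref{Q0}
\begin{equation}\label{Wl}
\|W_\lambda\|^2\le C\big(\cD(W_\lambda)+e_\lambda^2\big).
\end{equation}

We integrate \eqref{Wl} against $\lambda^{-3}d\lambda$. By scaling, with $c_\chi>0$,
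\[
\int_0^\infty\|W_\lambda\|^2\frac{d\lambda}{\lambda^3}=c_\chi a^2|V|_1^2,\qquad
\int_0^\infty e_\lambda^2\frac{d\lambda}{\lambda^3}\le a^4|V|_2^2\log2 .
\]
The integrals of $|\chi(\lambda z)|^2$ and $|\nabla\chi(\lambda z)|^2$ against $d\lambda/\lambda$ are bounded uniformly in $z$. Writing $\chi(\lambda z)-\chi(\lambda z')$ as an integral along a segment, we deduce
\[
\int_0^\infty\big|\chi(\lambda z)e^{\ii\lambda v}-\chi(\lambda z')e^{\ii\lambda v'}\big|^2\frac{d\lambda}{\lambda^3}\le C\big(|z-z'|^2+|v-v'|^2\big).
\]
Now $\cD(W)=\frac12\E\|W\circ F_\xi-W\circ F_{\xi'}\|^2$, where $\xi'$ is an independent copy of $\xi$. Hence $\int_0^\infty\cD(W_\lambda)\lambda^{-3}d\lambda\le C(\cD(V)+a^2\cD(\nabla V))$, which proves the lemma.
\end{proof}

We can now compare the approximation error with the dissipation. Put
\[
\cH(U)=|U|_1^2+h^{2s}|U|_{s+1}^2,\qquad \cG(U)=\cD(\nabla U)+h^{2s}|U|_{s+1}^2 .
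\]
By Parseval's identity, $h^{2j-2}|U|_j^2\le\cH(U)$ for $1\le j\le s+1$.

\begin{lemma}\label{lem:key}
Let $\eta>0$. For nonresonant rules, $\cY(QU)^2\le\eta\,\cG(U)+C_\eta\tau\cH(U)$ for all $U\in H^{s+1}(\T^d)$.
\end{lemma}

\begin{proof}
Choose $0<c_1\le1$ with $C_1c_1^2\le\frac12$. Let $\hat\zeta$ be smooth and radial, with values in $[0,1]$, equal to one for $|k|\le c_1/2$ and to zero for $|k|\ge c_1$. Let $A\ge2$ and $a=Ah$. For a component $V$ of $\nabla U$, write $\cD_*=\cD(V)+\tau\|V\|^2$ and
\[
V=V_1+V_2+V_3,\qquad V_1=G_aV,\qquad V_3=V-G_{h/A}V.
\]

Since $a|V_1|_2\le c_1|V_1|_1$, the last term in Lemma \ref{lem:cramer} can be absorbed. Then \eqref{comm}, for $\zeta$ and for $\nabla\zeta$, gives $h^2|V_1|_1^2\le CA^{-2}\cD_*$.

The frequencies of $V_2$ satisfy $c_1/(2A)\le h|k|\le A$. Apply Lemma \ref{lem:band} with tolerance $A^{-2}$ to $V_2$ and to $\nabla V_2$. With \eqref{Q0} and \eqref{comm} we obtain $\|V_2\|^2\le2\cD(V_2)\le C\cD_*$, and then $h^2\|Q\nabla V_2\|^2\le CA^{-2}\cD_*$.

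The frequencies of $V_3$ satisfy $h|k|\ge c_1A/2$. As $s\ge2$, this gives $h^2|V_3|_1^2\le CA^{-2}h^{2s}|V|_s^2$.

Summing over the components and using the second part of \eqref{Q1}, we find
\[
h^2|QU|_2^2\le CA^{-2}\cG(U)+C\tau\cH(U),
\]
with $C$ independent of $A$. For every $\eta'>0$, Parseval's identity gives $\cY(v)^2\le C_{\eta'}h^2|v|_2^2+\eta'h^{2s}|v|_{s+1}^2$. Take $v=QU$, recall that $|QU|_{s+1}\le C|U|_{s+1}$, and choose first $\eta'$ and then $A$.
\end{proof}

\subsection{Convergence of the adjoint process and the control}

For $0<\gamma\le1$ define the energy $\cE(U)=\|U\|^2+\gamma\rho^{-2}\cH(U)$.

\begin{lemma}\label{lem:stab}
For nonresonant rules and $\tau\le\gamma$, the function $U^+=I_h(QU+\tau r)$ satisfies
\[
\cE(U^+)+\cD(U)\le(1+C_\gamma\tau)\cE(U)+C_2\gamma\tau\|r\|_X^2
\]
for all $U\in H^{s+1}(\T^d)$ and all nodal data $r$. The constant $C_2$ does not depend on $\gamma$.
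\end{lemma}

\begin{proof}
Put $w=U^+-QU$ and $\mathcal B=\cY(QU)+\tau h^{-1}\|r\|_X$. Lemma \ref{lem:I} gives
\[
h^{-1}\|w\|+|w|_1+h^s|U^+|_{s+1}\le C\mathcal B .
\]
Since $h\|\Delta QU\|\le\mathcal B$, integration by parts shows that
\[
|U^+|_1^2=|QU|_1^2-2(\Delta QU,w)+|w|_1^2\le|QU|_1^2+C\mathcal B^2 .
\]
Also $\|U^+\|^2\le(1+\tau/\gamma)\|QU\|^2+(2\gamma/\tau)\|w\|^2$. By \eqref{Q0} and \eqref{Q1},
\begin{align*}
\cH(U^+)+\tfrac12\cG(U)&\le(1+C\tau)\cH(U)+C\mathcal B^2,\\
\|U^+\|^2+\cD(U)&\le(1+C_\gamma\tau)\|U\|^2+C\gamma\rho^{-2}\mathcal B^2 .
\end{align*}
Multiply the first line by $\gamma\rho^{-2}$ and add the second. By Lemma \ref{lem:key}, with $\eta$ small and independent of $\gamma$, the term $C\gamma\rho^{-2}\cY(QU)^2$ is at most $\frac12\gamma\rho^{-2}\cG(U)+C\tau\cE(U)$. The term containing $r$ has the stated form because $\rho^{-2}\tau^2h^{-2}=\tau$.
\end{proof}

\begin{theorem}\label{thm:conv}
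Consider the problem of Section \ref{sec:problem}. Assume \eqref{regime} and let $I_h$ be admissible. Put $\delta=\Delta t+h^{l+1}/\Delta t$. There are $\varepsilon>0$, $N_0$ and $C$ such that, for $N\ge N_0$, every $\varepsilon$-nonresonant rule satisfying \eqref{rule} and every $u\in\cU_N$,
\begin{equation}\label{err}
\max_{n}\|I_hp_n-\bar p(t_n)\|^2+\Delta t\sum_{n=0}^{N-1}\|I_hq_n-\bar q(t_n)\|^2\le C\delta^2 .
\end{equation}
If the initial state has a density in $L^2(\T^d)$, then
\begin{equation}\label{graderr}
\|J'_N(u)-J'(u)\|_{L^2(0,T)}\le C\delta .
\end{equation}
Suppose in addition that $J'$ is Lipschitz and strongly monotone on $\cU$, and fix a sufficiently small step $\vartheta>0$. Then the iterates \eqref{iter} satisfy $\limsup_{i\to\infty}\|u^i-u^{*,N}\|_{L^2(0,T)}\le C\delta$, where $u^{*,N}$ minimizes $J$ over $\cU_N$.
\end{theorem}

\begin{proof}
On $X$ let $\mu_n=p_n-\bar p(t_n)$ and $\nu_n=q_n-\bar q(t_n)$. Put $U_n=I_h\mu_n$, so that $U_N=0$. We expand the exact solution by Taylor's formula and use \eqref{pde}, \eqref{rule} and Lemma \ref{lem:I}. It satisfies the first equation of \eqref{scheme} up to $O(\tau+h^{l+1}/\sqrt\tau)$ and the second up to $O(\tau^2+h^{l+1})$. These residuals are $O(\delta)$ and $O(\tau\delta)$.

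Write $U=U_{n+1}$ and assume $\tau\le\gamma$. We have
\begin{equation}\label{hs}
h^{2s}|U|_s^2\le h^2\cH(U)\le(\tau/\gamma)\cE(U).
\end{equation}
Thus \eqref{samp} gives $\|U\|_\infty^2\le Ch^{-d}\cE(U)$ and $\|QU\|_X^2\le C\cE(U)$. The quantity $\E[(1+|\xi|)1_{\{\xi\ne\tilde\xi\}}]$ is smaller than every power of $\tau$, and $h\ge c_0\tau$. Hence replacing $\xi$ by $\tilde\xi$ in the error equations costs at most $C\tau\cE(U)^{1/2}$ at each node. Since $f$ is Lipschitz in $(p,q)$, we obtain on $X$
\begin{gather*}
\mu_n=QU+\tau r_n,\qquad |r_n|\le C\big(|\mu_n|+|\nu_n|+\delta+\cE(U)^{1/2}\big),\\
|\nu_n-\Gamma U|\le C\big(\delta+\cE(U)^{1/2}\big),\qquad
\Gamma U:=\tau^{-1/2}\E\big[(U\circ F_\xi-QU)\tilde\xi^\top\big].
\end{gather*}
By \eqref{samp}, the Cauchy--Schwarz inequality and \eqref{hs},
\[
\|\Gamma U\|_X^2\le C\tau^{-1}\big(\cD(U)+h^{2s}|U|_s^2\big)\le C\tau^{-1}\cD(U)+C_\gamma\cE(U).
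\]
We insert $\mu_n=QU+\tau r_n$ in the bound for $r_n$ and absorb $C\tau|r_n|$. This gives
\begin{equation}\label{rn}
\|r_n\|_X^2+\|\mu_n\|_X^2+\|\nu_n\|_X^2\le C_3\tau^{-1}\cD(U)+C_\gamma\cE(U)+C\delta^2,
\end{equation}
with $C_3$ independent of $\gamma$. Fix $\gamma$ so that $C_2C_3\gamma\le\frac12$. Lemma \ref{lem:stab} becomes
\[
\cE(U_n)+\tfrac12\cD(U_{n+1})\le(1+C\tau)\cE(U_{n+1})+C\tau\delta^2,
\]
where $\cD$ is formed with the control value $u_n$. Gronwall's inequality and summation yield $\max_n\cE(U_n)+\sum_n\cD(U_{n+1})\le C\delta^2$. By \eqref{rn},
\begin{equation}\label{sum}
\tau\sum_n\big(\|\mu_n\|_X^2+\|\nu_n\|_X^2\big)\le C\delta^2 .
\end{equation}
Together with Lemma \ref{lem:I}, these bounds prove \eqref{err}.

Next let $\bar\psi(t,x)=\psi(x,\bar p,\bar q,u_t)$ and $e_n=I_h\psi_n-\bar\psi(t_n)$. By Lemma \ref{lem:I},
\[
\|e_n\|+h^{d/2}\|e_n\|_\infty\le C\big(\|\mu_n\|_X+\|\nu_n\|_X+h^{l+1}\big).
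\]
The proof of \eqref{Q0} also applies to a standard normal $\xi$. So the transition operators of the Euler chain with truncated increments have norm at most $1+C\tau$ on $L^2$. That chain agrees with $\tilde x_n$ outside an event of probability at most $CN\exp(-\tau^{-1/8})\le Ch^{d/2}$. As the initial density is in $L^2$,
\[
\E|e_n(\tilde x_n)|\le C\big(\|e_n\|+h^{d/2}\|e_n\|_\infty\big).
\]
It\^o's formula and the first order weak accuracy of the Euler scheme for smooth test functions \cite{tt} give $J'(u)|_t=\E\bar\psi(t_n,\tilde x_n)+O(\tau)$ on $[t_n,t_{n+1})$. Thus \eqref{graderr} follows from \eqref{sum}.

Finally, for small $\vartheta$ the map $u\mapsto P_{\cU_N}(u-\vartheta J'(u))$ is a contraction, uniformly in $N$, with fixed point $u^{*,N}$. By \eqref{graderr}, the iteration \eqref{iter} perturbs it by at most $C\vartheta\delta$. This proves the last assertion.
\end{proof}

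\section{Analysis of Gauss--Hermite rules}\label{sec:GH}

Let $\xi_i$ and $w_i$ be the nodes and weights of the $L$-point Gauss rule for the standard normal law, with $L\ge2$. The nodes are the zeros of the monic Hermite polynomial $\mathrm{He}_L$, and $w_i=L!/\mathrm{He}_L'(\xi_i)^2$. Let $\varphi_L$ be the characteristic function of this rule.

For a real function $v$, the exact expectation minus the quadrature value equals $\frac{L!}{(2L)!}v^{(2L)}(y)$ for some $y$. Taking $v=\cosh(t\,\cdot)$ and $v=\cos(\omega\,\cdot)$, we get
\begin{equation}\label{gauss}
\sum_iw_ie^{t\xi_i}\le e^{t^2/2},\qquad |\varphi_L(\omega)-e^{-\omega^2/2}|\le(\omega^2/L)^L .
\end{equation}
In particular the tensor rule satisfies \eqref{rule} with $C_0=4^d$.

\subsection{The characteristic function at high frequencies}

We label the nodes in increasing order and symmetrically about zero, by $i\in\Z$ if $L$ is odd and by $i\in\Z+\frac12$ if $L$ is even. Put $m=L+\frac12$ and $\bar\xi_i=\pi i/\sqrt m$. The following expansion comes from the classical Liouville--Green method \cite{olver}. We prove it because the exact degrees matter.

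\begin{lemma}\label{lem:zeros}
There are polynomials $P_j$ of degree exactly $2j+1$ such that, for fixed $R,K\ge1$, uniformly for $|\bar\xi_i|\le R$ as $L\to\infty$,
\[
\xi_i=\bar\xi_i+\sum_{j=1}^Km^{-j}P_j(\bar\xi_i)+O(m^{-K-1}),\qquad
w_i=(1+o(1))\,\gamma_Le^{-\bar\xi_i^2/2},
\]
where $\gamma_L=O(m^{-1/2})$ does not depend on $i$.
\end{lemma}

\begin{proof}
The function $y=\mathrm{He}_L(x)e^{-x^2/4}$ solves $y''+(m-x^2/4)y=0$. For a positive function $r$ let $\theta=\sqrt m\int_0^xr$. Then $r^{-1/2}\cos\theta$ and $r^{-1/2}\sin\theta$ have Wronskian $\sqrt m$, and they solve the same equation with $m-x^2/4$ replaced by
\[
mr^2+\frac{r''}{2r}-\frac{3r'^2}{4r^2}.
\]
Equating the two coefficients determines a formal series $r=1+\sum_{j\ge1}m^{-j}r_j(x)$. By induction, $r_j$ is an even polynomial of degree at most $2j$. Its coefficient of $x^{2j}$ is the same as in the expansion of $(1-x^2/(4m))^{1/2}$, because the terms with derivatives contribute only lower degrees.

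Truncate the series at $j=K$. The coefficients of the two equations then differ by $O(m^{-K})$ on $[-R-1,R+1]$. Variation of parameters gives
\[
y=r^{-1/2}(\alpha_1\cos\theta+\alpha_2\sin\theta),\qquad|\alpha'|\le Cm^{-K-1/2}|\alpha|.
\]
By parity, $\alpha(0)$ is a multiple of $(1,0)$ for even $L$ and of $(0,1)$ for odd $L$. The phase $\theta-\arg(\alpha_1+\ii\alpha_2)$ is strictly increasing, so the zeros satisfy
\[
\int_0^{\xi_i}r=\bar\xi_i+O(m^{-K-1}),\qquad y'(\xi_i)^2=(1+o(1))\,m|\alpha(0)|^2 .
\]
Since $w_i=L!\,e^{-\xi_i^2/2}/y'(\xi_i)^2$, the formula for the weights follows. The bound on $\gamma_L$ follows from $\sum_iw_i=1$.

Inverting the series for $\int_0^xr$ gives the expansion of $\xi_i$, with $\deg P_j\le2j+1$. The coefficient of degree $2j+1$ in $P_j$ is the corresponding Taylor coefficient of the inverse $\Xi$ of $x\mapsto\int_0^x(1-t^2/4)^{1/2}dt$. We have $\Xi'=(1-\Xi^2/4)^{-1/2}$, and the right side is a power series in $\Xi^2$ with positive coefficients. By induction, every odd Taylor coefficient of $\Xi$ is positive.
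\end{proof}

We also use the quantitative Weyl theorem \cite[Proposition 4.3]{gt}, in the following form. For every $\eta>0$ and $D\ge1$ there is $C$ such that, if
\[
\Big|\sum_{n=1}^H\exp\Big(2\pi\ii\sum_{r=0}^D\alpha_rn^r\Big)\Big|\ge\eta H,
\]
then some integer $1\le n_0\le C$ satisfies
\begin{equation}\label{weyl}
\dist(n_0\alpha_r,\Z)\le CH^{-r}\qquad(1\le r\le D).
\end{equation}
The version in the binomial basis implies this one on multiplying $n_0$ by $D!$.

\begin{lemma}\label{lem:weyl}
Fix an integer $K\ge2$. If $L\to\infty$, $\omega/L\to\infty$ and $\omega\le L^K$, then $\varphi_L(\omega)\to0$.
\end{lemma}

\begin{proof}
Fix $R$. By Chebyshev's inequality, the nodes with $|\bar\xi_i|>R$ have total weight at most $2/R^2$ for large $L$. Write the positive labels as $i=n$ or $i=n-\frac12$, with $n\ge1$. For $0<\bar\xi_i\le R$, Lemma \ref{lem:zeros} gives $\omega\xi_i=2\pi G(n)+o(1)$, where
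\[
G(n)=\frac\omega{2\pi}\Big(\bar\xi_i+\sum_{j=1}^Km^{-j}P_j(\bar\xi_i)\Big)
\]
is a polynomial in $n$. By symmetry, the formula for $w_i$ and partial summation, it suffices to show that $\sum_{n\le H}e^{2\pi\ii G(n)}=o(\sqrt m)$ uniformly for $H\le R\sqrt m$.

Suppose that this fails along a subsequence. Then $H\asymp\sqrt m$, and \eqref{weyl} holds for the coefficients $\alpha_r$ of $G$ with a fixed $C$. Take $j=1$ if $\omega\le m^{9/4}$. Otherwise choose $2\le j\le K$ with $m^{j+1/4}<\omega\le m^{j+5/4}$. Since $P_j$ has degree exactly $2j+1$, and the later terms carry a further factor $1/m$,
\[
|\alpha_{2j+1}|\asymp\omega m^{-2j-1/2}\le m^{-1/4},\qquad
|\alpha_{2j+1}|H^{2j+1}\asymp\omega m^{-j}\to\infty .
\]
The first relation gives $\dist(n_0\alpha_{2j+1},\Z)=n_0|\alpha_{2j+1}|$ for large $L$. The second then contradicts \eqref{weyl}.
\end{proof}

\subsection{Convergent rules}

\begin{theorem}\label{thm:GH}
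Consider the problem of Section \ref{sec:problem}. Assume \eqref{regime} and let $I_h$ be admissible. The conclusions of Theorem \ref{thm:conv} hold for large $N$ with each of the following rules.
\begin{enumerate}[(i)]
\item The tensor Gauss--Hermite rule with $L=L_N$ points per axis, provided that $L\ge\rho^\alpha$ for some $\alpha>0$ and
\begin{equation}\label{window}
\min\{L/\rho,\ \rho^2/L\}\to0 .
\end{equation}
\item The two-scale rule $\xi=(1-A^2\rho^{-2})^{1/2}\xi'+A\rho^{-1}\xi''$. Here $\xi'$ and $\xi''$ are independent tensor Gauss--Hermite rules with $2$ and $L_0$ points per axis, and $A$ and $L_0$ are suitable constants independent of $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varepsilon$ be as in Theorem \ref{thm:conv}. Every $\omega$ in the range \eqref{NR} has a coordinate whose modulus $\omega_*$ lies in $[\varepsilon\rho/\sqrt d,\rho/\varepsilon]$.

In case (i), $|\varphi(\omega)|\le|\varphi_L(\omega_*)|$. Passing to subsequences, we may assume that $\rho^2/L\to0$ or $L/\rho\to0$. Then $\varphi_L(\omega_*)\to0$ uniformly, by \eqref{gauss} in the first case and by Lemma \ref{lem:weyl} with $K>1/\alpha$ in the second.

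In case (ii), \eqref{gauss} gives \eqref{rule} with $C_0=4^d$, whatever $A$ and $L_0$ are. It also gives
\[
|\varphi(\omega)|\le|\varphi_{L_0}(A\omega_*/\rho)|\le e^{-A^2\varepsilon^2/(2d)}+\big(A^2/(\varepsilon^2L_0)\big)^{L_0}.
\]
This is at most $\varepsilon$ if first $A$ and then $L_0$ is chosen large.
\end{proof}

\begin{remark}
The rule in (ii) has at most $(2L_0)^d$ points, so a time step requires a bounded number of evaluations of $I_hp_{n+1}$ per node. The constant $L_0$ depends on the problem and on $\kappa$, and we have not tried to make it small.
\end{remark}

\section{Demonstration of divergence}\label{sec:div}

\noindent\textbf{Problem setup.} \textit{Let $b=0$, $\sigma=\mathrm{Id}$ and $\mathsf c=0$. Then $f=0$, and \eqref{pde} is the heat equation. Each component of the numerical solution satisfies}
\[
p_n=S_Np_{n+1},\qquad S_Nv(x_j)=\E[I_hv(x_j+\sqrt\tau\xi)].
\]
We say that the scheme \emph{diverges exponentially} if there are a smooth terminal cost $\mathsf c_T$ and a constant $c>0$, both independent of $N$, such that $\|I_hp_0\|\ge e^{cN}$ for infinitely many $N$.

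\begin{lemma}\label{lem:blow}
Let $I_h$ be admissible and $\lambda_0>1$. If $S_N$ has spectral radius at least $\lambda_0$ for infinitely many $N$, then the scheme diverges exponentially.
\end{lemma}

\begin{proof}
Let $S_Nv=\lambda v$ with $|\lambda|\ge\lambda_0$ and $\max|v|=1$. Then $\|I_hv\|_\infty\ge1$ and $|\nabla I_hv|\le C/h$, so $\|I_hv\|\ge ch^{d/2}$. Using disjoint bumps, extend $v$ to a smooth function $g_N$ with $\|g_N\|_{C^r}\le C_rh^{-r}$ for every $r$.

Consider the seminorms $g\mapsto\lambda_0^{-N/2}\|I_hS_N^Ng\|$ on the Fr\'echet space $C^\infty(\T^d)$. If they were pointwise bounded, the uniform boundedness principle would bound them all by $C\|g\|_{C^r}$ for some $r$. The functions $g_N$ rule this out, because $1/h\le CN$. Hence the seminorms are unbounded at some $g$, which we may take real.

Write $g$ as a constant plus $\sum_i\partial_ig_i$ with smooth $g_i$. Constants are fixed by $S_N$, so the seminorms are unbounded at some $\partial_ig_i$. Take $\mathsf c_T=g_i$.
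\end{proof}

\subsection{General rules}

\begin{theorem}\label{thm:iff}
Assume \eqref{regime} and fix $d,l\ge1$. For a sequence of rules satisfying \eqref{rule}, the following are equivalent.
\begin{enumerate}[(a)]
\item For every $\varepsilon\in(0,1)$, condition \eqref{NR} holds for all large $N$.
\item For every problem of Section \ref{sec:problem} and all admissible approximations, \eqref{err} holds for all large $N$.
\item There are no admissible approximations for which the scheme diverges exponentially.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{thm:conv} shows that (a) implies (b), and (b) clearly implies (c). Suppose that (a) fails for some $\varepsilon$. The function $\varphi$ is $1$-Lipschitz. So for infinitely many $N$ there is $k\in2\pi\Z^d$ with $|k|\asymp1/h$ and $|\varphi(\sqrt\tau k)|\ge\varepsilon/2$. Put $M=\lceil|k|\rceil$ and $\theta=k/M$, so that $\frac12\le|\theta|\le1$. For the other $N$, take $M=\lceil1/h\rceil$.

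Let $\Phi^0$ be the shape function of an MLS approximation of degree $l$ on $\Z^d$. Choose a real function $\zeta\in C_c^\infty(\R^d)$ such that
\[
|\hat\zeta(z)-1|+\sum_{n\in\Z^d\setminus\{0\}}|\hat\zeta(z+2\pi n)|\le\varepsilon/4\qquad(|z|\le1).
\]
It is obtained by cutting off, far from the origin, an even Schwartz function whose transform is one for $|z|\le1$ and zero for $|z|\ge2$. Let $\Delta_1$ be the discrete Laplacian with unit step, and put $\Phi=\Phi^0+\Lambda\Delta_1^l\zeta$ with a constant $\Lambda$. The operator $\Delta_1^l$ annihilates polynomials of degree $l$. Hence the nodes $j/M$ and the shape functions $\Phi(Mx-j)$, $j\in\Z^d$, define admissible approximations.

By translation invariance, $e^{\ii k\cdot x}$ is an eigenvector of $S_N$. The contribution of $\Phi^0$ to the eigenvalue is bounded. By Poisson summation, the remaining contribution is
\[
\Lambda\Big(-4\sum_{r=1}^d\sin^2\frac{\theta_r}2\Big)^l\sum_{n\in\Z^d}\hat\zeta(\theta+2\pi n)\,\varphi\big(M\sqrt\tau(\theta+2\pi n)\big).
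\]
The last sum has modulus at least $\varepsilon/4$. For a large fixed $\Lambda$ the eigenvalue therefore has modulus at least $2$, and Lemma \ref{lem:blow} shows that (c) fails.
\end{proof}

\subsection{MLS with Gauss--Hermite rules}

The approximation in the last proof was designed to be unstable. For Gauss--Hermite rules, MLS itself fails. We begin with a property of MLS that does not involve quadrature.

\begin{lemma}\label{lem:MLS}
Let $d,l\ge1$ and let $\Psi$ be a weight. There is a $4\Z^d$-periodic discrete set $X_0\subset\R^d$, with arbitrarily small fill distance, on which the MLS operator $I$ of degree $l$ and radius $1$ has the following property. The map $v\mapsto(Iv)|_{X_0}$ on $4\Z^d$-periodic data has spectral radius greater than one.
\end{lemma}

\begin{proof}
We first allow repeated nodes. Start from the lattice $(5K)^{-1}\Z^d$, with $K\ge l$. Take $K$ so large that polynomials of degree $l$ are determined by the lattice points in any open unit ball, and likewise in $d-1$ variables by the lattice points in the open ball of radius $3/5$ about the origin.

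Let $y_i=2(i-1)/5$ for $1\le i\le5$. Choose distinct lattice values $z_1,\dots,z_{l-1}\in(3/5,4/5)$ and put $\Pi(y)=\prod_r(y-z_r)$. We call the $l+1$ values $z_1,\dots,z_{l-1},y_4,y_5$ \emph{anchors}. Fix a positive integer $n_1$ with $n_1\Pi(y_1)^2>\Pi(y_3)^2$. For a positive integer $t$, give each lattice point a multiplicity that depends on its first coordinate modulo $4$:
\[
t^2\ \text{at the anchors},\qquad n_1t\ \text{at }y_1,\qquad t\ \text{at }y_2\text{ and }y_3,\qquad1\ \text{elsewhere}.
\]
By translation invariance, the data that depend only on the first coordinate modulo $4$ form an invariant subspace. Let $\mathsf A_t$ be the matrix of the map on this subspace. Its size does not depend on $t$.

By the Cauchy--Binet formula, a weighted least squares fit is a convex combination of the interpolants on minimal unisolvent subsets \cite{bt}. The fitted polynomials are thus bounded uniformly in $t$. Along a subsequence they converge, and $\mathsf A_t\to\mathsf A_\infty$.

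A polynomial of degree $l$ in the first coordinate can match the data at all anchors, and at a point with first coordinate in $[0,8/5]$ its least squares cost is $O(t)$. So the limiting fit at such a point matches the data at all anchor nodes within distance less than one. In particular, the anchor rows of $\mathsf A_\infty$ are rows of the identity. We may therefore restrict $\mathsf A_\infty$ to data $v$ that vanish at the anchors.

For such data, consider the limiting fit at $(y_i,0)$, where $i=1,2,3$. The unit ball about this point meets the hyperplanes at $y_1,y_2,y_3$ and at all $z_r$. It also meets the hyperplane at $y_4$ if $i=2$, and those at $y_4$ and $y_5$ if $i=3$. Each of these sections has radius at least $3/5$. The limiting fit vanishes on the anchor hyperplanes that are met, so it is $\Pi$ times an affine function. Dividing the cost by $t$ shows that, subject to this vanishing, it minimizes the cost on the hyperplanes at $y_1,y_2,y_3$. The transverse part of the affine function decouples by symmetry.

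In the variables $v_j=v(y_j)/\Pi(y_j)$, we are therefore fitting a line to the three points $(y_j,v_j)$, with positive weights $m_1,m_2,m_3$ that depend on $i$. The line is free for $i=1$, vanishes at $y_4$ for $i=2$, and vanishes at $y_4$ and $y_5$ for $i=3$. The three new values are
\[
v_1+\theta(2v_2-v_1-v_3),\qquad
\frac{2(3m_1v_1+2m_2v_2+m_3v_3)}{9m_1+4m_2+m_3},\qquad0 .
\]
In the first, $\theta=m_1^{-1}/(m_1^{-1}+4m_2^{-1}+m_3^{-1})\in(0,1)$. In the second, $m_1>m_3$, by the choice of $n_1$ and the symmetry of $\Psi$.

These three rows involve no other data, and the third is zero. Hence the eigenvalues of the $2\times2$ block acting on $(v_1,v_2)$ are eigenvalues of $\mathsf A_\infty$. This block has positive entries, and it sends $(5,3)$ to
\[
\Big(5+\theta,\ \ 3+\frac{3(m_1-m_3)}{9m_1+4m_2+m_3}\Big).
\]
Both coordinates increase, so its Perron eigenvalue exceeds one. It follows that $\mathsf A_t$ has spectral radius greater than one for some finite $t$.

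Fix this $t$. The full matrix on periodic data depends continuously on the positions of the nodes. We can therefore separate the repeated nodes slightly, in a periodic way, and keep the spectral radius above one.
\end{proof}

\begin{lemma}\label{lem:res}
Suppose that, along a subsequence, either $L$ is constant or $c\rho\le L\le C\rho^2$ with $c>0$. For every $\eta>0$ there are integers $M\asymp1/h$ such that the tensor Gauss--Hermite rule satisfies $\E\dist(M\sqrt\tau\xi,\Z^d)\le\eta$ for all large $N$ in the subsequence.
\end{lemma}

\begin{proof}
It suffices to treat $d=1$. The function $D(y)=\E\dist(y\xi,\Z)$ is $1$-Lipschitz. So it is enough to find a real number $y\asymp\rho$ with $D(y)\le\eta/2$, and then to take $M=\lceil y/\sqrt\tau\rceil$.

If $L$ is constant, then $D$ is almost periodic and $D(0)=0$. Every sufficiently long interval, and in particular $[\rho,2\rho]$, contains a suitable $y$.

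In the other case, let $\beta>0$ and let $y$ be the least multiple of $2\sqrt m/\pi$ that exceeds $\beta\rho$. Then $y\asymp\rho$, because $m\le C\rho^2$. Moreover $y\bar\xi_i\in\Z$ and $y/m\le\beta/c+o(1)$. Lemma \ref{lem:zeros} gives $|\xi_i-\bar\xi_i|\le C_R/m$ for $|\bar\xi_i|\le R$, and hence
\[
D(y)\le2R^{-2}+C_R\big(\beta/c+o(1)\big).
\]
Choose first $R$ and then $\beta$.
\end{proof}

\begin{theorem}\label{thm:div}
Assume \eqref{regime}, and use the tensor Gauss--Hermite rule with $L=L_N\ge2$. Suppose that \eqref{window} fails, or that $L$ does not tend to infinity. Then for every $d,l\ge1$ and every weight $\Psi$, there are quasi-uniform nodes and radii comparable to $h$ for which MLS is admissible and the scheme \eqref{scheme} diverges exponentially.

Consequently, if $L\ge\rho^\alpha$ for some $\alpha>0$, the MLS scheme satisfies \eqref{err} for all problems of Section \ref{sec:problem} and all admissible choices of nodes and radii if and only if \eqref{window} holds.
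\end{theorem}

\begin{proof}
Take $X_0$ and $I$ from Lemma \ref{lem:MLS}. On $4\Z^d$-periodic data, define the matrix $\mathsf A(y)$ by $\mathsf A(y)v=(Iv)(\cdot+y)|_{X_0}$. It is Lipschitz and $4\Z^d$-periodic in $y$, and $\mathsf A(0)$ has spectral radius greater than one.

Use the nodes $X=X_0/(4M)$ modulo $\Z^d$ and the radius $1/(4M)$. For integers $M\asymp1/h$ these MLS approximations are admissible, since their shape functions are translates and dilates of finitely many fixed functions. On data of period $1/M$, the operator $S_N$ is the matrix $\E\mathsf A(4M\sqrt\tau\xi)$, and
\[
\big|\E\mathsf A(4M\sqrt\tau\xi)-\mathsf A(0)\big|\le C\,\E\dist(M\sqrt\tau\xi,\Z^d),
\]
where $C$ depends only on $X_0$, $l$ and $\Psi$. The hypothesis provides a subsequence to which Lemma \ref{lem:res} applies. For small $\eta$, the spectral radius of $S_N$ is then at least some $\lambda_0>1$ along this subsequence. For the other $N$, take $M=\lceil1/h\rceil$. Lemma \ref{lem:blow} gives the divergence. The last assertion follows by combining this with Theorem \ref{thm:GH}.
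\end{proof}

\begin{remark}
Theorem \ref{thm:div} shows that the positivity assumption in \cite{sunbao} cannot simply be removed. It is a worst case result: the nodes are periodic, their period is adapted to the rule, and their mesh ratio is fixed but may be large. We make no claim that divergence occurs on Halton points. Global radial basis function interpolation is outside our class of approximations. We also leave open the Gauss--Hermite rules for which $L\to\infty$ more slowly than every power of $\rho$. Theorem \ref{thm:iff} still applies to them, but Lemma \ref{lem:weyl} does not reach the required frequencies.
\end{remark}

\end{document}
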